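# Learning Many Classes from Equivalence Constraints in Polynomial Time, and the Relation to Two-Class Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** An equivalence constraint tells whether two points belong to the same class, without naming the class. Such constraints are known to suffice statistically for learning a partition into $M$ classes. We study when they also suffice computationally. We show that if every two classes can be told apart by a base family of binary functions, then the partition can be learned from random constraints alone, under every distribution, with polynomially many calls to an agnostic learner for two classes. The constraints may be noisy, may be read off a Markov chain, or may link dependent points.

The reduction gives algorithms which are polynomial in both the dimension and the number of classes for rule lists, boxes, separated subspaces, and linear classes with a fixed margin. It also shows that DNF formulas are learnable in polynomial time under every distribution, once we are told whether two positive examples are positive for the same reason. Finally, under the Learning with Errors assumption, the agnostic learner cannot be replaced by an ordinary PAC learner.

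## 1 Introduction

Equivalence constraints are often easier to collect than labels. Consecutive frames of a video usually show the same object, and two augmentations of an image have the same content. Bar-Hillel and Weinshall [5] cast learning from such data as binary classification in the product space $X\times X$. They proved that its error and sample complexity are polynomially related to those of the $M$-class problem, and proposed to solve it with existing binary learners.

The binary problem obtained in this way can be intractable, however, even when the multiclass problem is easy. Consider a *rule list*, which assigns a point to the first of $M$ conjunctions that it satisfies. With labels, we learn each rule by keeping the literals shared by all of its examples. In the product space, fix $y$ in the default class. The function "$x$ and $y$ are in different classes" is then an arbitrary DNF formula in $x$, and DNF is believed to be hard to learn [10].

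With labels, the usual remedy is to separate two classes at a time [1]. This requires picking out the examples of classes $i$ and $j$. Independent random pairs do not allow it, since every pair comes with its own unknown class names.

In this paper we show that the reduction to two classes works without the names. Let $\mathcal G$ be a family of simple functions, and assume that every two classes are separated by a member of $\mathcal G$, or by a conjunction of at most $W$ members. Given an agnostic learner for two-class partitions over $\mathcal G$, we learn the whole partition to error $\varepsilon$ in time

$$\mathrm{poly}(n,M,W,1/\varepsilon),$$

where $n$ is the size of a point. The distribution inside each class is arbitrary. In the model of [5], the class frequencies are arbitrary as well.

The algorithm boosts a product space hypothesis $f$. Its weak hypotheses are members of $\mathcal G$ multiplied by *fibers* $f(\cdot,z)$ of the current hypothesis. The reason is simple. If a function approximates the indicator of class $j$, erasing it on the wrong side of a separator of $j$ only improves it. Erasing is a linear operation, so we can apply it to the whole span of the fibers, without knowing which element of the span belongs to which class.

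Earlier efficient methods mostly concern two classes [4, 6]. For many classes there are likelihood methods and consistent estimators [17, 22], which solve non-convex problems. Guarantees for contrastive learning [15, 23] assume that a loss has been minimized over a family rich enough to represent the classes. Moment methods [2] are efficient, but use three views and linearly independent class means. The reductions for coarse labels [12] and hidden correspondences [9] rely on class names appearing in the data. DNF becomes learnable when a teacher points to discriminating features [11], or from a random walk under the uniform distribution [7]. We know of no earlier distribution-free polynomial algorithm which learns rule lists or DNF from equivalence constraints.

Several of our tools are borrowed. Fibers come from [5], boosting in the product space from [16], and random landmarks from [3, 23]. Fitting a function until no test correlates with the residual is the method of weak regularity [13, 24]. Tests which multiply the current predictor by a base function appear, for labeled data, in low-degree multicalibration [14]. The new step is Lemma 1, which obtains such a guarantee for every hidden class from pairs alone.

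Section 2 presents the algorithm and shows that its fibers span the class indicators. Section 3 turns the fibers into classifiers, derives the applications, and proves the hardness result.

## 2 From M classes to two classes

### 2.1 The framework

We use the following notation:

- $X$: the input space. A point is described by $n$ numbers, and arithmetic has unit cost.
- $D$: the distribution over $X$.
- $v_j(x)$: the probability that $x$ belongs to class $j$, for $j=1,\dots,M$ and $M\ge2$. Thus $\sum_jv_j=1$. The class frequency is $p_j=\mathbb E v_j>0$.
- $c$: the target partition, when classes do not overlap. Then $v_j=1_{c(x)=j}$.
- $e(h,c)=\min_J D(h(x)\ne J(c(x)))$: the error of $h$, where $J$ ranges over injections from the classes to the label set of $h$.

Inner products and norms are those of $L_2(D)$ for functions, and of $L_2(D\times D)$ for kernels. A kernel $k$ also acts as an operator, $(k\psi)(x)=\mathbb E_yk(x,y)\psi(y)$. Its norm $\|k\|$ is the Hilbert–Schmidt norm, and we write $\|k\|_{op}$ for the operator norm.

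**Definition 1.** *Constraints of strength $\sigma\in(0,1]$ are independent triples $(x,y,b)$, where $x$ and $y$ each have law $D$ and $b\in[0,1]$, with the following property. There is a symmetric $T:X\times X\to[0,1]$ such that $\mathbb E[b\,k(x,y)]=\langle T,k\rangle$ for every bounded $k$, and*

$$\langle\psi,T\psi\rangle\ \ge\ \sigma\langle\psi,v_j\rangle^2\qquad\text{for all }\psi\in L_2(D)\text{ and all }j. \tag{1}$$

The definition covers three kinds of data.

**(A) Random pairs.** The points and their classes are drawn independently, and $b$ indicates whether the classes agree. This is the model of [5]. If $b$ is flipped with probability $\rho<1/2$, then $T(x,y)=\rho+(1-2\rho)\sum_jv_j(x)v_j(y)$, and $\sigma=1-2\rho$.

**(B) Markov data.** The classes follow a stationary Markov chain which stays in place with probability at least $(1+\beta)/2$. Observations are independent given the classes, and $p_j\ge K$ for all $j$. We take two consecutive observations in random order and set $b=K$. If $J$ is the joint law of their classes, then
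$$T(x,y)=K\sum_{i,j}\frac{J_{ij}}{p_ip_j}v_i(x)v_j(y)\le1.$$
The matrix $J-\beta\,\mathrm{diag}(p)$ is diagonally dominant, hence positive semidefinite. So (1) holds with $\sigma=\beta K$.

**(C) Dependent pairs.** The two points always lie in the same class of a partition. Their joint law has a symmetric, positive semidefinite density $S\le L$ with respect to $D\times D$. Semidefiniteness is automatic for two random augmentations of a common source, and for points two steps apart in a reversible chain. We set $b=1/L$, so $T=S/L$. Since $Sv_j=v_j$, we have $\langle\psi,S\psi\rangle\ge\langle\psi,v_j\rangle^2/p_j$, and (1) holds with $\sigma=1/L$.

In (A) and (B) we have $T(x,y)=\sum_{i,j}\Lambda_{ij}v_i(x)v_j(y)$ with $\Lambda_{ij}\in[0,1]$. We call such constraints *class-determined*.

Let $\mathcal G$ be a family of functions $X\to[-1,1]$ which contains the constant 1.

**Definition 2.** *Let $W\ge1$. Class $j$ excludes class $i$ if there is a function $N=\sum_k\alpha_kg_k$, with $g_k\in\mathcal G$ and $\sum_k|\alpha_k|\le W$, such that*

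$$N\ge0\text{ on }X,\qquad \mathbb E[v_jN]\le\eta,\qquad \mathbb E[v_i1_{N<1}]\le\eta.$$

*We call $N$ a witness. Two classes are $(W,\eta)$-separated if at least one of them excludes the other.*

For example, suppose a $\pm1$-valued $g$ equals $1$ on class $j$ and $-1$ on class $i$, up to mass $\eta$. Then $N=(1-g)/2$ is a witness with $W=1$, whatever $g$ does on the other classes. If the separator is a conjunction, $N$ counts its violated conditions.

**Definition 3.** *A two-class learner for $\mathcal G$, with parameter $\Gamma\ge1$, receives $\tau,\delta$ and independent samples of $(x,y,w)\in X\times X\times[-1,1]$. It outputs $u:X\times X\to[-1,1]$. The learner and $u$ both run in time $\mathrm{poly}(n,\Gamma,1/\tau,\log(1/\delta))$. If*

$$|\mathbb E[w\,g(x)g'(y)]|\ge\tau\quad\text{for some }g\in\mathcal G,\ g'\in\{g,1\},$$

*then $|\mathbb E[w\,u(x,y)]|\ge\tau/\Gamma$ with probability at least $1-\delta$.*

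For a $\pm1$-valued $g$, the product $g(x)g(y)$ is the equivalence relation of the two-class partition $g$. The definition thus asks for weak agnostic learning of two-class partitions, from points and from pairs. A finite, efficiently evaluable $\mathcal G$ has such a learner with $\Gamma=2|\mathcal G|$, which estimates all the correlations and returns the best candidate.

### 2.2 Boosting with fibers

Let $f:X\times X\to[0,1]$ be symmetric, with residual $R=T-f$. Its fiber at $z\in X$ is $f_z=f(\cdot,z)$. We add a symbol $*$ with $f_*=1$, and let $\nu$ be the equal mixture of $D$ and the point mass at $*$.

We call $f$ *$\tau$-stable* if $|\langle R,f\rangle|\le\tau$ and

$$\mathbb E_{z,z'\sim\nu}\ \langle gf_z,\ R\,(g'f_{z'})\rangle^2\le\tau^2\qquad\text{for all }g\in\mathcal G,\ g'\in\{g,1\}. \tag{2}$$

**Theorem 1.** *Given constraints and a two-class learner, for any $\tau,\delta\in(0,1)$ we can find a $\tau$-stable $f$ with probability at least $1-\delta$. Finding and evaluating $f$ take time $\mathrm{poly}(n,\Gamma,1/\tau,\log(1/\delta))$.*

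*Proof.* We first show how to sample the residual. With probability $1/2$, draw a constraint and set $w_0=b$. Otherwise draw $x,y$ independently from $D$ and set $w_0=-f(x,y)$. Then $\mathbb E[w_0k(x,y)]=\frac12\langle R,k\rangle$.

Let $\alpha=\tau/(8\Gamma)$ and $\ell=\lceil2\tau^{-2}\ln(6/(\alpha^2\delta))\rceil$. Start with $f=0$, and repeat the following at most $2/\alpha^2$ times:

- Draw $\ell$ pairs $(z,z')$ from $\nu\times\nu$. For each pair, run the learner with threshold $\tau/4$ on the weights $w=w_0f_z(x)f_{z'}(y)$. Form the candidate $k(x,y)=f_z(x)f_{z'}(y)u(x,y)$ from its output $u$.
- Add the candidate $k=f$. Estimate $\langle R,k\rangle$ within $\alpha$ for every candidate, using fresh samples.
- If all the estimates are below $2\alpha$ in absolute value, stop.
- Otherwise take a candidate whose estimate is not. Symmetrize it, multiply it by the sign of its estimate, and replace $f$ by $f+\alpha k$ clipped to $[0,1]$.

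We choose the confidence parameters so that all the calls and estimates succeed with probability at least $1-2\delta/3$.

Since $R$ is symmetric, each update has $\langle R,k\rangle\ge\alpha$ and $|k|\le1$. Hence $\|R-\alpha k\|^2\le\|R\|^2-\alpha^2$, and clipping can only bring $f$ closer to $T$. Initially $\|R\|\le1$, so there are at most $1/\alpha^2$ updates.

Call $(z,z')$ *useful* if $|\langle gf_z,R(g'f_{z'})\rangle|\ge\tau/2$ for some $g,g'$ as in (2). A useful pair yields a candidate with $|\langle R,k\rangle|\ge4\alpha$, which prevents stopping. If useful pairs have probability above $\tau^2/2$, a round misses them with probability at most $\alpha^2\delta/6$. Thus, except with probability $\delta/3$, they have probability at most $\tau^2/2$ when we stop. All the correlations are bounded by 1, so the left side of (2) is then at most $\tau^2/4+\tau^2/2$. Also $|\langle R,f\rangle|\le3\alpha\le\tau$.

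Finally, to evaluate $f(x,y)$ after $t$ updates, keep a table of $f$ over all pairs from $x$, $y$ and the at most $2t$ points $z,z'$ used in the updates. Each update determines the next table from the previous one, so $O(t^3)$ evaluations of the functions $u$ suffice. □

### 2.3 The connection between fibers and classes

Fix a $\tau$-stable $f$, and denote its operator by $F$. Define $A:L_2(\nu)\to L_2(D)$ by $Ah=\mathbb E_{z\sim\nu}h(z)f_z$, so that $(A^*\phi)(z)=\langle f_z,\phi\rangle$. If $G,G'$ denote multiplication by $g,g'$, condition (2) reads

$$\|A^*GRG'A\|\le\tau. \tag{3}$$

Set $\lambda=\tau^{2/3}$ and

$$B=A^*(AA^*+\lambda I)^{-1},\qquad P=AB,\qquad Q=I-P=\lambda(AA^*+\lambda I)^{-1}.$$

The operator $P$ is a regularized projection on the span of the fibers. Both $P$ and $Q$ are self-adjoint, with spectrum in $[0,1]$. They are used only in the analysis.

From $s/(s^2+\lambda)\le1/(2\sqrt\lambda)$ we get $\|B\|_{op}\le1/(2\sqrt\lambda)$ and $\|A^*Q\|_{op}\le\sqrt\lambda/2$. Since $2\|A^*\phi\|^2=\|F\phi\|^2+\langle1,\phi\rangle^2$, it follows that

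$$\|FQ\|_{op}\le\sqrt\lambda,\qquad\|Q1\|\le\sqrt\lambda. \tag{4}$$

Let $a_j=Pv_j$ be the approximation of class $j$ by the fibers. The algorithm knows neither $v_j$ nor $a_j$. The next lemma shows that $a_j$ nevertheless passes a test which would ordinarily require labels.

**Lemma 1.** *For every $j$ and every $g\in\mathcal G$,*

$$|\mathbb E[g\,a_j(v_j-a_j)]|\le\theta,\qquad\text{where }\theta=\sqrt{2\tau^{1/3}/\sigma}.$$

*Proof.* Let $\psi=QGa_j$. The expectation equals $\langle\psi,v_j\rangle$. By (1),

$$\sigma\langle\psi,v_j\rangle^2\le\langle\psi,T\psi\rangle=\langle\psi,F\psi\rangle+\langle\psi,R\psi\rangle.$$

Since $\|Ga_j\|\le1$, the first term is at most $\sqrt\lambda$ by (4). For the second term, write

$$\psi=GAh-Ah',\qquad h=Bv_j,\quad h'=BGa_j.$$

Both $h$ and $h'$ have norm at most $1/(2\sqrt\lambda)$. Expanding $\langle\psi,R\psi\rangle$ gives four terms. By (3) and the symmetry of $R$, each is at most $\tau/(4\lambda)$ in absolute value. Therefore $\sigma\langle\psi,v_j\rangle^2\le\sqrt\lambda+\tau/\lambda=2\tau^{1/3}$. □

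**Lemma 2.** *If classes $i$ and $j$ are $(W,\eta)$-separated, then*

$$|\langle v_i,Pv_j\rangle|\le2\sqrt\eta+\sqrt{2W\theta}.$$

*Proof.* The left side is symmetric in $i$ and $j$, so we may assume that $j$ excludes $i$, with witness $N$. Apply Lemma 1 to each term of $N$. Since $N\ge0$,

$$\mathbb E[Na_j^2]\le\mathbb E[Na_jv_j]+W\theta\le\tfrac12\mathbb E[Na_j^2]+\tfrac12\mathbb E[Nv_j^2]+W\theta.$$

As $v_j^2\le v_j$, this gives $\mathbb E[Na_j^2]\le\eta+2W\theta$. By the Cauchy–Schwarz inequality and $\|a_j\|\le1$,

$$|\langle v_i,a_j\rangle|\le\mathbb E[|a_j|1_{N\ge1}]+\mathbb E[v_i|a_j|1_{N<1}]\le\sqrt{\eta+2W\theta}+\sqrt\eta.\qquad\square$$

**Theorem 2.** *Let $Y$ be a set of classes, each of which is $(W,\eta)$-separated from each class outside $Y$. Let $v_Y=\sum_{j\in Y}v_j$. Then*

$$\|Qv_Y\|^2\le\Delta,\qquad\text{where }\Delta=M^2\left(\sqrt\eta+(W^2/\sigma)^{1/4}\tau^{1/12}\right).$$

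*In particular, $\|v_Y-Ah\|^2\le\Delta$ for some $h$ with $\|h\|\le\tau^{-1/3}$.*

*Proof.* Let $v'=1-v_Y=\sum_{i\notin Y}v_i$. Then

$$\|Qv_Y\|^2\le\langle v_Y,Qv_Y\rangle=\langle v_Y,Q1\rangle-\langle v_Y,v'\rangle+\langle v_Y,Pv'\rangle.$$

The first term is at most $\tau^{1/3}$ by (4), and $\langle v_Y,v'\rangle\ge0$. The last term is a sum of at most $M^2/4$ quantities bounded by Lemma 2. Since $\sqrt{2W\theta}\le2(W^2/\sigma)^{1/4}\tau^{1/12}$, the total is at most $\Delta$. For the last claim take $h=Bv_Y$. □

## 3 From fibers to classifiers

### 3.1 Recovering the partition

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $\varepsilon\in(0,1)$, and let every two classes of a partition $c$ be $(W,\eta)$-separated, with $\eta\le(\varepsilon\sigma/M)^C$. Given class-determined constraints of strength $\sigma$ and a two-class learner, we can find $h$ with $\mathbb E\,e(h,c)\le\varepsilon$ in time*

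$$\mathrm{poly}(n,M,W,\Gamma,1/\sigma,1/\varepsilon).$$

Here and below, Markov's inequality converts expected error into the usual PAC guarantee. We first show that $f$ is accurate in the product space, and then round it.

**Lemma 3.** *If the constraints are class-determined and every two classes are $(W,\eta)$-separated, then every $\tau$-stable $f$ satisfies $\|T-f\|^2\le2\tau^{1/3}+2M\sqrt\Delta$.*

*Proof.* Write

$$\|R\|^2=\langle PRP,T\rangle+\langle R,T-PTP\rangle-\langle R,f\rangle.$$

Since $PRP=B^*(A^*RA)B$, (3) gives

$$\|PRP\|\le\tau/(4\lambda)=\tau^{1/3}/4. \tag{5}$$

This bounds the first term, and the last is at most $\tau$. Each function $T(\cdot,y)$ is a combination of the $v_j$ with coefficients in $[0,1]$. Theorem 2, applied to single classes, therefore gives $\|QT\|\le M\sqrt\Delta$. Since $T-PTP=QT+PTQ$ and $\|R\|\le1$, the middle term is at most $2M\sqrt\Delta$. □

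To round a kernel $k$, draw landmarks $z_1,\dots,z_m$ from $D$ and a uniform shift $\xi\in[0,1)$. Label each point by the integer vector

$$h(x)=\big(\lfloor2k(x,z_l)/\sigma+\xi\rfloor\big)_{l=1}^m.$$

**Lemma 4.** *Let $T^*(x,y)=\Lambda_{c(x)c(y)}$, where $\Lambda$ is symmetric and $\Lambda_{ii}+\Lambda_{jj}-2\Lambda_{ij}\ge\sigma$ for $i\ne j$. Then*

$$\mathbb E\,e(h,c)\le\frac Mm+\frac{2m}\sigma\|k-T^*\|.$$

*Proof.* Define $h^*$ from $T^*$ with the same landmarks and shift. It is constant on every class. For two classes $i,j$, one of $\Lambda_{ii}-\Lambda_{ij}$ and $\Lambda_{jj}-\Lambda_{ij}$ is at least $\sigma/2$. So if both contain a landmark, $h^*$ gives them different labels. The classes without a landmark have expected mass $\sum_jp_j(1-p_j)^m\le M/m$.

The shift separates two values $t,t'$ with probability at most $2|t-t'|/\sigma$. Summing over the coordinates gives $\mathbb E\,D(h\ne h^*)\le2m\|k-T^*\|/\sigma$. □

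*Proof of Theorem 3.* Taking $\psi=v_i/p_i-v_j/p_j$ in (1) shows that $T$ satisfies the condition of Lemma 4. Let $m=\lceil3M/\varepsilon\rceil$. For a large enough $C$ and $\tau=(\varepsilon\sigma/(MW))^{6C}$, Lemma 3 gives $\|T-f\|\le\varepsilon\sigma/(6m)$. Run Theorem 1 with $\delta=\varepsilon/3$, and round $f$. □

### 3.2 Dependent pairs

Theorem 2 places no restriction on the rank of $T$, so it also applies to model (C). To recover the partition there, we must rule out classes which themselves fall into disconnected pieces. Let $\Pi$ be the orthogonal projection on the span of $v_1,\dots,v_M$. We say that the classes have *gap* $\beta$ if $\|S-\Pi\|_{op}\le1-\beta$.

**Theorem 4.** *There is an absolute constant $C$ with the following property. In model (C), let the classes have gap $\beta>0$, and let every two of them be $(W,\eta)$-separated, with $\eta\le(\varepsilon\beta/(ML))^C$. Given a two-class learner, we can find $h$ with $\mathbb E\,e(h,c)\le\varepsilon$ in time $\mathrm{poly}(n,M,W,\Gamma,L,1/\beta,1/\varepsilon)$.*

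The proof rounds a power of $f$, and is given in Appendix A.

### 3.3 Concrete families

The following algorithms use no oracle. We state them for class-determined constraints. By Theorem 4 they also apply in model (C), with $L/\beta$ in place of $1/\sigma$.

**Corollary 1.** *Under every distribution, the following partitions into $M$ classes are learnable from constraints alone, to expected error $\varepsilon$.*

1. *Rule lists over $\{\pm1\}^n$, and lists of axis-parallel boxes in $\mathbb R^n$, in time $\mathrm{poly}(n,M,1/\sigma,1/\varepsilon)$. These include disjoint boxes and the leaves of a decision tree.*
2. *Classes in the unit ball of $\mathbb R^n$, each contained in a subspace, such that of every two classes one is at distance at least $\gamma$ from the subspace of the other. The time is $\mathrm{poly}(n,M,1/\gamma,1/\sigma,1/\varepsilon)$.*
3. *Classes in the unit ball of $\mathbb R^n$, every two of which are separated with margin $\gamma$ by a hyperplane through the origin. The time is $\mathrm{poly}(n)\,(M/(\sigma\varepsilon))^{O(1/\sqrt\gamma)}$.*

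*Proof.* (1) For $j<i$, all points of class $j$ satisfy rule $j$, and all points of class $i$ violate it. The number of violated conditions of rule $j$ is thus a witness, with $W\le2n$ and $\eta=0$. Here $\mathcal G$ consists of the thresholds on single coordinates. These functions and the products $g(x)g(y)$ have VC dimension $O(\log(2n))$, so exhaustive search on a sample is a two-class learner.

For the other parts, let $\mathcal G_d$ consist of the functions $(r\cdot x)^s$ with $|r|\le1$ and $0\le s\le d$. We describe its learner. If some correlation in Definition 3 is at least $\tau$, then one of the tensors $\mathbb E[w\,x^{\otimes s}\otimes y^{\otimes s'}]$, with $s'\in\{s,0\}$, has Euclidean norm at least $\tau$. Each tensor is the mean of a vector of norm at most 1. Hence $O(\tau^{-2}\log(2d/\delta))$ samples estimate all of them within $\tau/8$. Let $\hat\mu$ be the estimate of largest norm, and output
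$$u(x,y)=\hat\mu\cdot(x^{\otimes s}\otimes y^{\otimes s'})/|\hat\mu|.$$
Its correlation with $w$ is at least $3\tau/4$. Everything is computed from inner products of sample points, so we may take $\Gamma=2d$.

(2) The squared distance to a subspace, divided by $\gamma^2$, is a witness over $\mathcal G_2$ with $W\le n/\gamma^2$ and $\eta=0$.

(3) We use a one-sided Chebyshev approximation, as in [18, 19]. Suppose that $t=r\cdot x$, with $|r|=1$, is at least $\gamma$ on class $j$ and at most $-\gamma$ on class $i$. Let $N=\eta\,C_d(1-2t)^2$, where $C_d$ is the Chebyshev polynomial of degree $d$. Then $N\ge0$ everywhere, and $N\le\eta$ on class $j$. Since $C_d(1+2\gamma)\ge\frac12(1+2\sqrt\gamma)^d$, we have $N\ge1$ on class $i$ for some $d=O(\gamma^{-1/2}\log(1/\eta))$. By the Chebyshev recurrence, the coefficients of $C_d(1-2t)$ have absolute sum at most $7^d$. So $N$ is a witness over $\mathcal G_{2d}$ with $W\le49^d$. Now take $\eta=(\varepsilon\sigma/M)^C$. □

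### 3.4 Learning DNF

Theorem 2 also allows overlapping classes, which need not be identifiable. Consider a DNF formula with $M$ terms. Suppose that each positive example has a hidden *reason*, namely one of the terms that it satisfies. The reason is chosen by an arbitrary fixed rule, which may be randomized. The learner receives independent pairs of examples from $D\times D$, with their binary labels. When both are positive, it is also told whether their reasons agree.

**Theorem 5.** *In this model, DNF formulas with $M$ terms over $n$ variables are learnable to expected error $\varepsilon$, under every distribution, in time $\mathrm{poly}(n,M,1/\varepsilon)$.*

*Proof.* Treat each reason as a class, and the negative examples as an additional class 0. The data provide constraints of type (A), with $\sigma=1$. Each reason excludes class 0, the witness being the number of violated literals of its term. Theorems 1 and 2, with $Y=\{0\}$, yield $f$ such that $\|v_0-Ah\|^2\le\Delta$ for some $h$ with $\|h\|\le\tau^{-1/3}$.

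Draw $z_1,\dots,z_m$ from $\nu$, and consider the coefficients $\omega_l=h(z_l)/m$. We have

$$\mathbb E\|\omega\|_1\le\tau^{-1/3},\qquad\mathbb E\Big\|\sum_l\omega_lf_{z_l}-Ah\Big\|^2\le\tau^{-2/3}/m.$$

With probability at least $1-2\delta$, some vector in the $\ell_1$ ball of radius $\tau^{-1/3}/\delta$ therefore predicts $v_0$ with squared loss at most $2\Delta+2\tau^{-2/3}/(m\delta)$.

The binary labels reveal $v_0$, so we can minimize the empirical squared loss over this ball. The program is convex. Its objective converges uniformly at a polynomial rate, since it depends only on $O(m^2)$ averages of variables in $[0,1]$. Thresholding the solution at $1/2$ gives error at most four times its squared loss. Suitable inverse polynomial values of $\tau$, $\delta$ and $1/m$ complete the proof. □

### 3.5 A PAC learner does not suffice

With labels, the reduction to two classes needs only a noise-free PAC learner for the separators. The next theorem shows that this fails for constraints. A *hyperplane list* over $\mathbb F_q^n$ assigns a point to the first hyperplane in a list which contains it, or to a default class. Every two of its classes are separated by membership in one hyperplane, which is PAC learnable by Gaussian elimination.

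**Theorem 6.** *Hyperplane lists with $M$ classes are learnable from labels in time $\mathrm{poly}(n,M,\log q,1/\varepsilon)$. Under the Learning with Errors assumption with quasi-polynomial modulus, they are not learnable in such time from noise-free constraints of type (A).*

The assumption and the proof appear in Appendix B. A related reduction, from noisy parities to unlabeled mixtures of two subspaces, is given in [8].

## 4 Concluding remarks

Once two-class partitions can be learned agnostically, many classes cost only a polynomial factor more, even though no example reveals a class name. The property which makes this possible is the semidefiniteness in (1). It is lost when the product space problem is treated as binary classification under an arbitrary distribution of pairs, where rule lists are as hard as DNF.

The results have two limitations. The polynomials have large degree, which we have not tried to reduce. More importantly, for general linear classes our algorithm is polynomial only when the margin is fixed. We have not obtained time polynomial in both $M$ and $1/\gamma$, nor shown that this is impossible.

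## A Proof of Theorem 4

Let $f$ be $\tau$-stable and set $H=LF$. We show that a power of $H$ approximates the kernel $\Pi(x,y)=1_{c(x)=c(y)}/p_{c(x)}$.

Both points of a pair lie in class $j$ with probability $p_j$, and this probability is at most $Lp_j^2$. Hence $p_j\ge1/L$, and Theorem 2 gives

$$\|Q\Pi\|^2=\sum_j\|Qv_j\|^2/p_j\le ML\Delta.$$

Let $E=P(S-\Pi)P$ and $S'=\Pi+(I-\Pi)E(I-\Pi)$. By the gap assumption,

$$\|S'\|_{op}\le1,\qquad S'\Pi=\Pi,\qquad\|S'^{\,t}-\Pi\|_{op}\le e^{-\beta t}\quad(t\ge1).$$

We compare $H$ with $S'$. By (4) and (5),

$$\|H-PSP\|_{op}\le L\|F-PFP\|_{op}+L\|PRP\|\le3L\tau^{1/3}.$$

Next, $PSP=P\Pi P+E$ and $\|P\Pi P-\Pi\|_{op}\le2\|Q\Pi\|$. Since $(S-\Pi)\Pi=0$, we have $E\Pi=-P(S-\Pi)Q\Pi$. Therefore $\|E-(I-\Pi)E(I-\Pi)\|_{op}\le2\|Q\Pi\|$. Together,

$$\|H-S'\|_{op}\le\zeta,\qquad\text{where }\zeta=3L\tau^{1/3}+4\sqrt{ML\Delta}.$$

We compute powers by sampling. Let $k_0=H$. For $s=0,\dots,t-1$, draw fresh points $z_1,\dots,z_r$ from $D$ and set

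$$k_{s+1}(x,y)=\frac1r\sum_lk_s(x,z_l)H(z_l,y).$$

Evaluating $k_t$ layer by layer takes $O(tr^2)$ evaluations of $f$. Given $k_s$, we have $\mathbb E\|k_{s+1}-k_sH\|^2\le L^2\|k_s\|^2/r$. For $r\ge tL^2/(\zeta^2\delta)$, Markov's inequality shows that with probability at least $1-\delta$,

$$\|k_{s+1}-k_sS'\|\le2\zeta\|k_s\|\qquad\text{for all }s<t.$$

If $t\zeta\le1/4$, then $\|k_s\|\le(1+2\zeta)^sL\le2L$, and so $\|k_t-HS'^{\,t}\|\le4Lt\zeta$. Also $HS'^{\,t}-\Pi=H(S'^{\,t}-\Pi)+(H-S')\Pi$. Hence

$$\|k_t-\Pi\|\le4Lt\zeta+Le^{-\beta t}+\zeta\sqrt M.$$

Let $m=\lceil3M/\varepsilon\rceil$, $t=\lceil\beta^{-1}\ln(12Lm/\varepsilon)\rceil$ and $\tau=(\varepsilon\beta/(MLW))^{6C}$. For a large enough $C$, we have $t\zeta\le1/4$ and the last bound is at most $\varepsilon/(6m)$. Take $\delta=\varepsilon/6$, both here and in Theorem 1. Lemma 4, applied to $k_t$ with $T^*=\Pi$ and $\sigma=1$, gives expected error at most $\varepsilon$. □

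## B Proof of Theorem 6

**Learning from labels.** Compute the span of the training points of each non-default class. Assign a new point to the first span which contains it, or to the default class. Each span lies inside the corresponding hyperplane, so the hypothesis is consistent with the sample. It is described by $O(Mn^2\log q)$ bits, and Occam's bound applies.

**The assumption.** Let $q=n^{\Theta(\log n)}$ be prime, and let $s$ be uniform in $\mathbb F_q^n$. An LWE sample [21] is $(a,\ a\cdot s+e_0\bmod q)$, where $a$ is uniform and $e_0$ has density proportional to $\exp(-\pi e_0^2/n^2)$. We assume that no polynomial time algorithm distinguishes such samples from uniform elements of $\mathbb F_q^n\times\mathbb R/q\mathbb Z$. Below, *negligible* means $n^{-\omega(1)}$.

We use randomized rounding [20, Theorem 3.1]. Given an integer $d$, subtract $d/2$ from the second coordinate of a sample, and round it to an integer by a discrete Gaussian of parameter $n$. Up to negligible statistical distance, an LWE sample then has integer noise $e$ with

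$$\Pr(e)\propto\exp\big(-\pi(e+d/2)^2/(2n^2)\big). \tag{6}$$

A uniform sample becomes uniform in $\mathbb F_q^{n+1}$, whatever $d$ is.

**The instance.** Points are triples $(a,r,t)\in\mathbb F_q^n\times\mathbb F_q^2\times\mathbb F_q$. For each $e\in\mathbb Z^2$ with $\|e\|_\infty\le n^2$, the list contains the hyperplane

$$t=a\cdot s+r\cdot e.$$

Thus $M=O(n^4)$. Let $\mu(e)\propto\exp(-\pi|e|^2/(4n^2))$ on $\mathbb Z^2$. To draw a point, choose $e$ from $\mu$ restricted to the list, choose $a,r$ uniformly, and compute $t$. The restriction changes $\mu$ negligibly. The point lies on a second hyperplane with probability at most $M/q$, which is also negligible. We may therefore identify its class with $e$.

**Simulating a constraint.** Let $e,e'$ be independent with law $\mu$, and let $d=e'-e$. Given $d$, the law of $e$ is proportional to $\mu(e)\mu(e+d)$. Its two coordinates are thus independent, with laws (6) for $d_1$ and $d_2$ respectively.

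We draw $d$, and round two fresh samples accordingly. In the LWE case this gives a $2\times n$ matrix $Z$ and a vector $u=Zs+e$, where $e$ has the required conditional law. We draw a uniform invertible $2\times2$ matrix with rows $r,r'$, and output

$$x=(rZ,\ r,\ r\cdot u),\qquad y=(r'Z,\ r',\ r'\cdot(u+d)),\qquad b=1_{d=0}.$$

The vectors $rZ,r'Z$ are uniform and independent given $r,r'$, and $(r,r')$ is within $O(1/q)$ of uniform. In the LWE case $x$ lies on hyperplane $e$ and $y$ lies on hyperplane $e+d$. So the triple is within negligible distance of a true constraint. In the uniform case, $(x,y)$ is independent of $b$.

**The distinguisher.** Let $\kappa=\Pr(d=0)=\Theta(n^{-2})$. Run the supposed learner on simulated constraints with $\varepsilon=\kappa/100$, stopping it at its time bound. On fresh simulated constraints, estimate within $\kappa/4$ the probability that $1_{h(x)=h(y)}\ne b$.

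In the LWE case, $e(h,c)\le\kappa/10$ with probability at least $0.9-o(1)$. A pair is misjudged only if one of its points is misclassified, so the probability of disagreement is then at most $\kappa/5$ plus a negligible term. In the uniform case it is at least $\min(\kappa,1-\kappa)=\kappa$ for every $h$. The estimate distinguishes the two cases in polynomial time, contradicting the assumption. □
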